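# Optimal Geographic Spines for Private Population Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A geographic spine is the hierarchy of regions whose counts are measured with noise in the 2020 Census Disclosure Avoidance System. Its design has rested on heuristics. For an arbitrary weighted collection of regions, we determine up to an absolute constant the least mean squared error attainable by any spine, any budget allocation and any post-processing, with either Gaussian or Laplace noise. The answer is a majorizing-measure functional of a distance between blocks, and a spine attaining it can be computed in polynomial time. We then prove that this spine is optimal among all zero-concentrated differentially private mechanisms, up to a factor $O(\sigma^{-6})$, whenever the position, orientation and size of each region are uncertain by a fraction $\sigma$. The regions may have any shapes and the blocks any locations, and the factor does not depend on the number of either. A polynomial dependence on $\sigma$ is necessary.

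## 1. Introduction

The Disclosure Avoidance System (DAS) of the 2020 Census measures noisy counts on a rooted tree of geographic units, or *geounits*, whose leaves are census blocks [1]. This tree is the *spine*. Many regions of interest, such as tribal areas, towns and school districts, are not geounits. Cumings-Menon et al. [12] showed that the accuracy of these *off-spine entities* (OSEs) depends strongly on the spine. They reshape the tree to reduce the off-spine entity distance (OSED), which counts the geounits needed to form an OSE by addition and subtraction. They then move privacy-loss budget (PLB) between parents and children by a local rule. Neither step is shown to approach the best spine.

This leaves two questions. Which spine and PLB allocation are best for a given collection of OSEs? And how much accuracy is lost by using a spine at all?

Earlier work on hierarchical mechanisms mostly fixes the tree, or the family of queries. Estimation on a given tree is studied in [15, 16], fanouts and budgets for range queries in [11, 22], and district errors on a given hierarchy in [10]. Trees have recently been shown to be optimal for prefix sums [2], and to be optimal Gaussian factorization mechanisms when the queries are the nodes of a complete tree [17]. For halfspaces, Muthukrishnan and Nikolov [20] give a mechanism that is optimal in the worst case over point sets. General matrix mechanisms [18] have optimality guarantees for every workload [14, 21], but they need not be hierarchical. We know of no approximation guarantee for choosing the tree for an arbitrary workload.

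### 1.1 Contributions

We answer both questions for total population counts.

Theorem 1 gives a formula for the error of the best spine, up to an absolute constant, and a polynomial-time algorithm that attains it. The algorithm chooses the tree and the PLB together. The lower bound covers trees of any depth, all allocations, and all estimators, including biased ones that enforce nonnegativity. Corollary 1 extends the result to separate variance targets for the individual OSEs, using a randomly drawn spine.

Theorem 2 compares this spine with all private mechanisms. For a fixed list of OSEs, the best spine on $n$ blocks can lose a factor of order $\sqrt n$. We show that such a loss requires precisely placed boundaries. If the weight of each region is spread over slightly shifted, rotated and rescaled copies, the loss is bounded independently of $n$. This holds for every placement of the blocks and for all Borel shapes.

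Several ideas come from elsewhere. The functional in Theorem 1 is the majorizing-measure functional for power functions [4, 24]. Borst et al. [7] treat such functionals as convex programs and round their solutions to chaining trees, and we follow that plan. Chaining was used for private query release in [6]. The greedy selection in Algorithm 1 is familiar from facility location [19]. Theorem 2 is a smoothed analysis in the spirit of [23]. It is inspired by Beck's use of rotation and dilation in discrepancy theory [3] and by Berman's local nondeterminism [5]. All results are proved below without appeal to these works.

### 1.2 Paper Outline

Section 2 defines the mechanisms and proves a basic identity for lower bounds. Section 3 introduces the functional. Section 4 finds the best spine, and Section 5 compares it with all private mechanisms. Section 6 gives two examples and states the limits of the results.

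### 1.3 Notation

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. The unit vector of block $x$ is $\mathbf 1_x$. The operator $u\otimes u$ sends $z$ to $\langle u,z\rangle u$, and $\preceq$ is the positive semidefinite order. We use Bessel's inequality in the following form: if $\xi$ is a random vector and $Y_i$ are orthogonal real random variables with $\mathbb EY_i^2\le t_i$, then $\sum_i\|\mathbb E[\xi Y_i]\|^2/t_i\le\mathbb E\|\xi\|^2$. Terms of the form $0/0$ are zero.

## 2. Differential Privacy

### 2.1 Privacy Definitions

Let $X$ be a set of $n\ge2$ blocks. A database is a histogram $h\in\mathbb Z_+^X$, and $h(S)$ is the population of $S\subseteq X$. Two databases are neighbors if they differ by moving one person to another block. The total $N=h(X)$ is public, as a state total is in the DAS.

A mechanism is $\epsilon$-DP [13] if the likelihood ratio between its outputs on neighbors is at most $e^\epsilon$. It is $\rho$-zCDP [8] if their Rényi divergence of each order $\alpha>1$ is at most $\rho\alpha$. In particular, that likelihood ratio has second moment at most $e^{2\rho}$. Every $\epsilon$-DP mechanism is $(\epsilon^2/2)$-zCDP [8]. We assume $\rho,\epsilon\le1$.

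### 2.2 Measurements on a Spine

A *spine* is a rooted tree with leaf set $X$. We identify a geounit $v$ with the blocks below it, and sums over geounits exclude the root. An *allocation* consists of PLB proportions $\gamma_v\ge0$ with $\sum_{v\ni x}\gamma_v\le1$ for every block $x$. Each geounit with $\gamma_v>0$ is measured as $Z_v=h(v)+\text{noise}$, independently. We use the two calibrations of [12], with continuous or discrete noise.

| Noise | Parameter | Guarantee | $q$ | $s$ |
|---|---|---|---|---|
| Gaussian | variance parameter $1/(\rho\gamma_v)$ | $\rho$-zCDP | $1$ | $1/\rho$ |
| Laplace | scale $2/(\epsilon\gamma_v)$ | $\epsilon$-DP | $2$ | $8/\epsilon^2$ |

In both cases $s\ge1$. The noise has mean zero and variance at most $s/\gamma_v^q$; for the discrete Gaussian, see [9]. The likelihood ratio $\Lambda_v$ for shifting $Z_v$ by $\pm1$ satisfies
$$\mathbb E\Lambda_v^2\le\exp(2\gamma_v^q/s).\tag{1}$$
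For Gaussian noise the left side equals $e^{\rho\gamma_v}$. For Laplace noise, $\Lambda_v$ has mean one and lies in $[e^{-a},e^a]$ with $a=\epsilon\gamma_v/2$. Its variance is therefore at most $(e^a-1)(1-e^{-a})\le e^{a^2}-1$.

### 2.3 Workloads and Error

A *workload* assigns a weight $\omega(S)\ge0$ to each $S\subseteq X$. Let $H=L^2(\omega)$. Define $w_x\in H$ by $w_x(S)=\mathbf 1[x\in S]$, and put $Wh=\sum_xh_xw_x$. The error of an estimator $f$ on $h$ is
$$\mathbb E\|f-Wh\|^2=\sum_S\omega(S)\,\mathbb E\big(f_S-h(S)\big)^2.$$
Let $V_q$ be the infimum of the worst-case error over all spines, allocations and estimators. Let $\mathrm{OPT}$ be the same infimum over all $\rho$-zCDP mechanisms. Thus $\mathrm{OPT}\le V_1$.

Our lower bounds hold even for the *average error*, in which $h$ is drawn from the law $\Pi$ of independent geometric block populations with mean $s$. The next two lemmas use the Hammersley–Chapman–Robbins method. Trace-norm bounds like Lemma 2 are known [14, 21]; we prove the version we need.

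**Lemma 1.** *Consider a zCDP mechanism and an estimator $f$ with finite average error $R$. Fix a block $o$, draw $g\sim\Pi$, and run the mechanism on $g+\mathbf 1_o$. Let $\xi=f-W(g+\mathbf 1_o)$, and let $1+L_x$ be the likelihood ratio of the output under $g+\mathbf 1_x$ relative to $g+\mathbf 1_o$. There are vectors $c_x\in H$ such that*
$$\mathbb E\|\xi\|^2\le2R,\qquad\sum_x\|c_x\|^2\le R/s,\qquad\mathbb E[\xi L_x]=(w_x+c_x)-(w_o+c_o).$$

*Proof.* Put $\alpha=s/(s+1)\ge1/2$. The law of $g+\mathbf 1_x$ has density $\mathbf 1[h_x\ge1]/\alpha$ with respect to $\Pi$. This gives the first bound. If $b(h)$ is the bias of $f$ on $h$, then
$$\mathbb E[\xi L_x\mid g]=w_x-w_o+b(g+\mathbf 1_x)-b(g+\mathbf 1_o).$$
Let $Y_x=\mathbf 1[h_x\ge1]/\alpha-1$ and $c_x=\mathbb E_\Pi[b(h)Y_x]$. Then $\mathbb E\,b(g+\mathbf 1_x)=\mathbb E_\Pi b+c_x$, which proves the identity. Under $\Pi$, the $Y_x$ are independent with mean zero and variance $1/s$. Bessel's inequality gives the second bound. ∎

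For a probability measure $\nu$ on $X$, put $\bar w_x=w_x-w_o$ and $C_\nu=\sum_x\nu_x\,\bar w_x\otimes\bar w_x$.

**Lemma 2.** *Let $s=1/\rho$. If a $\rho$-zCDP mechanism has average error $R$, then $\operatorname{tr}C_\nu^{1/2}\lesssim\sqrt{R/s}$ for all $\nu$ and $o$.*

*Proof.* The left side is the trace norm of the matrix with columns
$$\sqrt{\nu_x}\,\bar w_x=\mathbb E[\xi\sqrt{\nu_x}L_x]-\sqrt{\nu_x}\,c_x+\sqrt{\nu_x}\,c_o.$$
The first matrix is an average of rank-one matrices, and $\mathbb EL_x^2\le e^{2\rho}-1\le7/s$. Its trace norm is therefore at most $\mathbb E[\|\xi\|(\sum_x\nu_xL_x^2)^{1/2}]\le\sqrt{14R/s}$. The other two have trace norms at most $\sum_x\sqrt{\nu_x}\|c_x\|$ and $\|c_o\|$. Each of these is at most $\sqrt{R/s}$. ∎

## 3. Representing a Workload as a Distance Between Blocks

Let $d(x,y)=\|w_x-w_y\|$. Thus $d(x,y)^2$ is the total weight of the OSEs that contain exactly one of $x$ and $y$. Put
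$$\theta=\frac1{q+1},\qquad\delta=d^{2\theta}.$$
Since $2\theta\le1$, $\delta$ is a pseudometric. Let $B(x,r)$ denote its closed balls and $\Delta$ its diameter. We assume $\Delta>0$, as otherwise all answers are public. For a probability measure $\mu$ on $X$, define
$$\Phi_\mu(x)=\int_0^\Delta\mu(B(x,r))^{-\theta}\,dr,\qquad M=\inf_\mu\max_x\Phi_\mu(x).\tag{2}$$
Each $\Phi_\mu(x)$ is convex in $\mu$, and $M\ge\Delta$. We need the following dual measure, which also appears in [7].

**Lemma 3.** *Some probability measure $\nu$ satisfies $\sum_{x:\nu_x>0}\nu_x\Phi_\nu(x)\ge M$.*

*Proof.* The vectors that dominate $(\Phi_\mu(x))_x$ for some strictly positive $\mu$ form a convex set. This set misses the open set of vectors with all coordinates below $M$. Separation gives a probability measure $\nu$ with $\sum_x\nu_x\Phi_\mu(x)\ge M$ for all strictly positive $\mu$. Take $\mu=(1-\eta)\nu+\eta/n$ and let $\eta\to0$. ∎

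## 4. Choosing the Spine and Its Budget

### 4.1 A Lower Bound for Every Spine

Let $P(x,y)$ be the set of geounits containing exactly one of $x$ and $y$. If each geounit is identified with the edge to its parent, this is the path from $x$ to $y$. Call lengths $\ell_v\ge0$ *dominating* if $\delta(x,y)\le\sum_{v\in P(x,y)}\ell_v$ for all $x,y$. Given an allocation, their *cost* is
$$K=\sum_v\ell_v^{q+1}/\gamma_v^q.$$

**Lemma 4.** *If an estimator on a spine has average error $R$, then that spine has an allocation and dominating lengths of cost $K\lesssim R/s$.*

*Proof.* Apply Lemma 1. Moving a person from $o$ to $x$ changes the counts of exactly the geounits in $P(o,x)$. The change at $v$ is $-1$ if $o\in v$ and $+1$ otherwise. Let $\Lambda_v$ be the likelihood ratio for this change, with $\Lambda_v=1$ if $\gamma_v=0$. These variables are independent and have mean one.

Write $u\prec v$ if edge $u$ precedes edge $v$ on a path starting at $o$, and put
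$$Y_v=(\Lambda_v-1)\prod_{u\prec v}\Lambda_u.$$
Telescoping gives $L_x=\sum_{v\in P(o,x)}Y_v$. The $Y_v$ are orthogonal: of two distinct edges, one does not precede the other, and its factor $\Lambda-1$ is independent of all remaining factors. The PLB along any path is at most two, so (1) gives $\mathbb EY_v^2\le2e^4\gamma_v^q/s$. With $a_v=\mathbb E[\xi Y_v]$, Bessel's inequality yields
$$\sum_v\|a_v\|^2/\gamma_v^q\le4e^4R/s.$$

Let $d_v=\|a_v\|+\|c_x\|$ if $v$ is the leaf $x$, and let $d_v=\|a_v\|$ otherwise. Subtracting the identities of Lemma 1 for $x$ and $y$ gives $d(x,y)\le\sum_{v\in P(x,y)}d_v$. Hence the lengths $\ell_v=d_v^{2\theta}$ are dominating. Use the allocation $\frac12(\gamma_v+\mathbf 1[v\text{ is a leaf}])$. Since $\ell_v^{q+1}=d_v^2$, the cost is at most
$$2^{q+1}\Big(\sum_v\|a_v\|^2/\gamma_v^q+\sum_x\|c_x\|^2\Big)\lesssim R/s.\qquad∎$$

**Lemma 5.** *For any spine, allocation and dominating lengths, $M\le5K^\theta$.*

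*Proof.* Every probability measure $\nu$ satisfies $\sum_v\gamma_v\nu(v)\le1$. Hölder's inequality therefore gives
$$\sum_v\ell_v\,\nu(v)^{1-\theta}\le K^\theta.\tag{3}$$
(The left side is a branched transport cost [25].) Hölder's inequality along a single path gives $\Delta\le2K^\theta$.

Take $\nu$ from Lemma 3. Place the blocks in depth-first order around a circle of length one, giving block $x$ an arc of length $\nu_x$. Every geounit then occupies an arc. Let $x(p)$ be the block at position $p$, and put $k(u)=\theta(2|u|)^{-1-\theta}$ for $|u|\le1/2$.

Fix $p$ and $r$, and let $m=\nu(B(x(p),r))$. The offsets $u$ with $\delta(x(p),x(p+u))>r$ form a set of measure $1-m$. As $k$ decreases in $|u|$, its integral over this set is at least
$$\int_{m/2<|u|\le1/2}k(u)\,du=m^{-\theta}-1.$$
Integrating over $r\in[0,\Delta]$ and over $p$, we obtain
$$M-\Delta\le\iint\delta(x(p),x(p+u))\,k(u)\,dp\,du.$$
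For fixed $u$, geounit $v$ belongs to $P(x(p),x(p+u))$ for a set of $p$ of measure at most $2\min(\nu(v),|u|)$. Hence
$$M-\Delta\le\sum_v\ell_v\int_0^\infty\min(2\nu(v),t)\,\theta t^{-1-\theta}\,dt=\frac{2^{1-\theta}}{1-\theta}\sum_v\ell_v\,\nu(v)^{1-\theta}\le3K^\theta.\qquad∎$$

### 4.2 Constructing the Spine

Let $\mu$ be a probability measure with $\mu_x\ge1/(2n)$ for all $x$. Put $M'=\max_x\Phi_\mu(x)$ and $\kappa=4^{q+1}$.

> **Algorithm 1.** Build_Spine$(\delta,\mu)$
>
> 1. Let $J=\lceil\log_\kappa(2n)\rceil$. For $0\le j\le J$, let $r_j(x)$ be the least $r\ge 0$ with $\mu(B(x,r))\ge\kappa^{-j}$.
> 2. For each $j$, scan the blocks in increasing order of $r_j$. Add $x$ to $X_j$ if $\delta(x,y)>2r_j(x)$ for every $y$ already in $X_j$.
> 3. Create a geounit $(j,y)$ for each $y\in X_j$. For $j\ge1$, its parent is $(j-1,y^-)$, where $y^-$ is a nearest point to $y$ in $X_{j-1}$.
> 4. Attach each block, with zero PLB, to the nearest point of $X_J$. Delete geounits that contain no block.
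> 5. For $v=(j,y)$ with $j\ge1$, set $\ell_v=\delta(y,y^-)$ and $\gamma_v=4^j\ell_v/(16M')$.

The set $X_0$ is a single point $y_0$, which gives the root. Also $r_J=0$, so every block is at distance zero from $X_J$.

**Lemma 6.** *The output is a spine with a valid allocation. It has an unbiased linear estimator whose error is at most $s(16M')^{q+1}$ on every database.*

*Proof.* If $r<r_j(x)$, then $4^j<\mu(B(x,r))^{-\theta}$. Summing over such $j$ and integrating over $r$ gives
$$G(x):=\sum_j4^jr_j(x)\le\tfrac43M'.\tag{4}$$
The scan has three properties.

(a) Every $x$ satisfies $\delta(x,X_j)\le2r_j(x)$.

(b) The balls $B(y,r_j(y))$ with $y\in X_j$ are disjoint.

(c) If $y\in X_j$ and $x\in B(y,r_j(y))$, then $r_j(y)\le2r_j(x)$.

The first two are immediate. For (c), suppose $r_j(x)<r_j(y)$. Some $y'$ accepted before $y$ has $\delta(x,y')\le2r_j(x)$. Then $2r_j(y)<\delta(y,y')\le r_j(y)+2r_j(x)$, as required.

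*The allocation.* Fix a block $x$ with ancestors $v_j=(j,y_j)$, and put $\delta_j=\delta(x,y_j)$. Then $\delta_J=0$, and (a) gives
$$\ell_{v_j}\le\delta_j+2r_{j-1}(x),\qquad\delta_{j-1}\le2\delta_j+2r_{j-1}(x).$$
The second inequality shows that $A=\sum_j4^j\delta_j$ satisfies $A\le A/2+2G(x)$. The first then gives
$$\sum_{j\ge1}4^j\ell_{v_j}\le A+8G(x)\le12G(x)\le16M'.$$
So the proportions above $x$ sum to at most one.

*The estimator.* Estimate the histogram by
$$\hat h=N\mathbf 1_{y_0}+\sum_{v=(j,y):\,\gamma_v>0}Z_v(\mathbf 1_y-\mathbf 1_{y^-}).$$
Each $w_x$ is $w_{y_0}$ plus the sum of $w_y-w_{y^-}$ over the non-root ancestors of $x$, and these differences vanish when $\gamma_v=0$. Thus $W\hat h$ is unbiased. Since $\|w_y-w_{y^-}\|^2=\ell_v^{q+1}$, its error is at most
$$s\sum_v\frac{\ell_v^{q+1}}{\gamma_v^q}=s(16M')^q\sum_{v=(j,y)}4^j\kappa^{-j}\ell_v.$$
The ball $B(y,r_j(y))$ has mass at least $\kappa^{-j}$. By (a) and (c), every $x$ in it satisfies $\ell_v\le2r_j(x)+2r_{j-1}(x)$. By (b) and (4), the last sum is therefore at most $\sum_x\mu_x\cdot10G(x)\le16M'$. ∎

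**Theorem 1.** *For every workload, and for either Gaussian or Laplace noise,*
$$V_q\asymp sM^{q+1}.$$
*More precisely:*

1. *Every spine, allocation and estimator has average error $\gtrsim sM^{q+1}$.*
2. *Given the distances $d$, one can compute in polynomial time a spine with $O(\log n)$ levels, an allocation, and an unbiased linear estimator with error $\lesssim sM^{q+1}$ on every database.*

*Proof.* Lemmas 4 and 5 give the first claim. For the second, minimize (2) subject to $\mu_x\ge1/(2n)$. Mixing with the uniform measure shows that the restricted minimum is at most $2^\theta M$. On this domain the objective is convex and has Lipschitz constant $\mathrm{poly}(n)\Delta$. Each integral in it is a sum of at most $n$ terms. Since $M\ge\Delta$, projected subgradient descent finds $\mu$ with $M'\le2M$ in polynomial time. Now apply Lemma 6. ∎

*Remark 1.* With Gaussian noise and the 6,398,202 blocks considered in [12], Algorithm 1 has $J=6$. Its depth is thus comparable to that of the production spines.

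*Remark 2.* Nonnegativity costs nothing here. Projecting $W\hat h$ in $H$ onto the convex set $\{Wh':h'\ge0,\ h'(X)=N\}$ cannot increase the error.

### 4.3 The Pareto Frontier of OSE Variances

An agency may prefer a separate target for each OSE. We allow the spine to be drawn publicly at random, independently of the data, and we average errors over this draw. The draw does not affect the privacy guarantee.

**Corollary 1.** *Suppose some random spine, with some allocation and estimator, has mean squared error at most $t_i>0$ on $S_i$ for all $i\le m$ and all databases. Then one can compute in polynomial time a random spine with unbiased estimates of variance $\lesssim t_i$ for all $i$ simultaneously.*

*Proof.* For a probability vector $p$, give $S_i$ weight $p_i/t_i$. Some spine in the support has average error at most one. Theorem 1 therefore finds a spine whose ratios $g_i=\mathrm{Var}_i/t_i$ satisfy $\sum_ip_ig_i\le C$. Applying this to $(p+1/m)/2$ instead gives both $\sum_ip_ig_i\le2C$ and $g_i\le2Cm$.

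Now use multiplicative weights. Start with unit weights, let $p$ be their normalization, and multiply weight $i$ by $1+g_i/(2Cm)$ in each round. After $T$ rounds the total weight is at most $me^{T/m}$. Weight $i$ is at least $2^{T\bar g_i/(2Cm)}$, where $\bar g_i$ is the mean of $g_i$ over the rounds. For $T>m\ln m$ this gives $\bar g_i\le6C$. Draw one of the $T$ spines uniformly. ∎

## 5. Comparing Spines with All Private Mechanisms

### 5.1 Regions with Uncertain Placement

We now take $q=1$, so $\delta=d$, and let the blocks be arbitrary distinct points of the plane $\mathbb C$. A *shape* is a Borel subset $S$ of the closed unit disc. A *placement* is a map $g(u)=au+b$ with $a\ne0$. It defines the region $g^{-1}(S)$, which is a shifted, rotated and rescaled copy of $S$. We write $dg$ for Lebesgue measure on the pairs $(a,b)$.

**Definition 1.** Let $0<\sigma\le1/36$. Call a map $\varphi(\zeta)=\alpha\zeta+\beta$ *small* if $|\alpha-1|+|\beta|\le\sigma$. Equivalently, it moves no point of the unit disc by more than $\sigma$. A workload is *$\sigma$-blurred* if it has the form
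$$\omega(A)=\sum_k\int\mathbf 1[X\cap g^{-1}(S_k)=A]\,p_k(g)\,dg,$$
for countably many shapes $S_k$ and densities $p_k$ of finite total mass, such that
$$\tfrac12p_k(g)\le p_k(\varphi\circ g)\le2p_k(g)$$
for all $k$, all $g$ and all small $\varphi$.

**Example 1.** Take any weighted list of bounded regions. For each one, choose coordinates in which it lies in the unit disc, and spread its weight with density proportional to
$$\exp\Big(-\frac{|\operatorname{Log}a|+\log(1+|b|)}{6\sigma}\Big).$$
Here $\operatorname{Log}$ is the principal logarithm. A small map changes the numerator by at most $4\sigma$, and $e^{2/3}<2$, so the result is $\sigma$-blurred. A typical copy differs from the original by a relative shift, rotation and rescaling of order $\sigma$.

Our goal is to show that $V_1\lesssim\sigma^{-6}\,\mathrm{OPT}$. By Lemma 2, it suffices to bound $M$ in terms of $\operatorname{tr}C_\nu^{1/2}$. The main step shows that differences $w_x-w_{x'}$ between nearby blocks point in many different directions.

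We first smooth the densities. Replace each $p=p_k$ by $\int p(\varphi\circ g)\psi(\varphi)\,d\varphi$, where $\psi$ is a smooth probability density on the small maps, obtained by scaling a fixed bump by $\sigma$. This changes all weights, and hence $V_1$ and $\mathrm{OPT}$, by at most a factor of two. A small map still changes $p$ by a bounded factor.

For any point $x$, use the coordinates $(a,z)$ with $z=g(x)$, in which $dg=da\,dz$. The map $\varphi$ sends $(a,z)$ to $(\alpha a,\alpha z+\beta)$. Moving derivatives onto $\psi$ shows that
$$|\partial_a^i\partial_z^jp|\lesssim(\sigma|a|)^{-i}\sigma^{-j}p\qquad(|z|\le3,\ i+j\le3).\tag{5}$$
Here the symbols denote real partial derivatives of orders $i$ and $j$.

For every $u\in\mathbb C$, let $w_u(k,g)=\mathbf 1[g(u)\in S_k]$, viewed in $\bigoplus_kL^2(p_k\,dg)$. On blocks, these vectors have the same inner products as before.

### 5.2 Separating Nearby Blocks

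**Lemma 7.** *Let $t=|x'-x|>0$ and $D=w_x-w_{x'}$. There is a vector $T$ with $\langle T,D\rangle\ge2\|D\|^2$ and $\|T\|\lesssim\|D\|$ that has the following property. If $|y-y'|\ge t$ and $\ell=|x-y|\le|x-y'|$ satisfies $\ell\ge6t/\sigma$, then $D'=w_y-w_{y'}$ satisfies*
$$|\langle T,D'\rangle|\lesssim\sigma^{-3}(t/\ell)^2\,\|D\|\,\|D'\|.\tag{6}$$

*Proof.* Put $x_\tau=x+\tau(x'-x)$ and
$$T=3D+\mathbf 1[\,|a|t\le\sigma\,]\,(w_{x_2}-w_{x_{-1}}).$$
All the $w_u$ take values in $\{0,1\}$, so $TD\ge2D^2$ pointwise. Next, $w_{x_{-1}}-w_{x_2}$ is the sum of $D$ and two translates of $D$. Where $|a|t\le\sigma$, these translates are obtained by composing $g$ with a small map, and this substitution preserves $a$ and $dg$. Hence $\|T\|\lesssim\|D\|$.

By Cauchy–Schwarz, it suffices to prove (6) for one shape. Let $f$ be its indicator, so that $w_u=f(z+a(u-x))$. Define the third difference
$$T_3=w_{x_2}-3w_{x_1}+3w_{x_0}-w_{x_{-1}}.$$

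*Step 1: the support.* If $TD'$ or $T_3D'$ is nonzero at $g$, then $g$ maps some $x_j$, and one of $y,y'$, into the unit disc. Thus $|a|(\ell-2t)\le2$. It follows that $|a|\ell\le3$, $|a|t\le\sigma/2$ and $|z|\le2$. Therefore $TD'=T_3D'$ everywhere, and this function is supported in
$$\Omega=\{|a|\ell\le3,\ |z|\le2\}.$$

*Step 2: cells.* For a center $(a_0,z_0)\in\Omega$, let
$$U_\lambda=\{|a-a_0|\le\lambda\sigma|a_0|,\ |z-z_0|\le\lambda\sigma\ell|a_0|\}.$$
Choose a maximal family of centers whose cells $U_{1/10}$ are disjoint. The cells $U_{1/2}$ cover $\Omega$, and by comparison of volumes the cells $U_6$ have bounded overlap. On each $U_6$, the density $p$ is within a constant factor of its central value $p_U$.

Take smooth bumps $\chi_1,\chi_2,\dots$, scaled to the cells, that equal one on $U_{1/2}$ and are supported in $U_1$. The functions $\chi_j\prod_{i<j}(1-\chi_i)$ sum to one on $\Omega$. Multiplying them by $p$ writes $p$ on $\Omega$ as a sum of functions $\Psi$, one for each cell. Each $\Psi$ is supported in $U_1$. By (5) and $\ell|a_0|\le3$,
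$$|\partial_a^i\partial_z^j\Psi|\lesssim p_U(\sigma|a_0|)^{-i}(\sigma\ell|a_0|)^{-j}\qquad(i+j\le3).\tag{7}$$

*Step 3: oscillation on a cell.* We claim that there are constants $c,c'\in\{0,1\}$, depending on the cell, with
$$\int_{U_2}|w_x-c|\lesssim\frac\ell t\int_{U_6}D^2,\qquad\int_{U_2}|w_u-c'|\lesssim\frac\ell t\int_{U_6}D'^2\quad(u=y,y').\tag{8}$$

Consider $u=y$, and use the coordinates $(a,\zeta)$ with $\zeta=g(y)$. Let $A$ and $B$ be discs about the central values of $a$ and $\zeta$, with radii $2\sigma|a_0|$ and $4\sigma\ell|a_0|$. Then $U_2\subseteq A\times B\subseteq U_6$. Let $e(\zeta)$ be the average over $a\in A$ of
$$|D'|=|f(\zeta)-f(\zeta+a(y'-y))|.$$
Suppose $|\zeta_1-\zeta_2|\le\sigma t|a_0|$. For each $a_1$ in the concentric disc of half the radius of $A$, the point $a_2=a_1+(\zeta_1-\zeta_2)/(y'-y)$ lies in $A$. It satisfies $\zeta_1+a_1(y'-y)=\zeta_2+a_2(y'-y)$. Averaging over $a_1$ gives
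$$|f(\zeta_1)-f(\zeta_2)|\le4e(\zeta_1)+4e(\zeta_2).$$

Now draw $\zeta,\zeta'$ independently and uniformly from $B$, and divide the segment between them into $\lceil8\ell/t\rceil$ equal steps. Each step is short enough for the last inequality. Each division point has density at most $4/|B|$, because one of its two barycentric coefficients is at least $1/2$. Hence
$$\mathbb E|f(\zeta)-f(\zeta')|\lesssim\frac\ell t\cdot\frac1{|B|}\int_Be.$$
Fixing a suitable $\zeta'$ and taking $c'=f(\zeta')$ proves the claim for $y$. The same argument with $(x,x')$ in place of $(y,y')$ proves it for $x$. For $y'$, use $|w_{y'}-c'|\le|w_y-c'|+|D'|$.

*Step 4: the third difference.* For $u\in\{y,y'\}$ and $-1\le\tau\le2$, let
$$F_u(\tau)=\int(w_{x_\tau}-c)(w_u-c')\,\Psi\,da\,dz.$$
Third differences annihilate constants, so $\int T_3D'\,\Psi$ is the third difference of $F_y-F_{y'}$ at $-1,0,1,2$.

Change variables from $g$ to the placement $\tilde g$ with $\tilde g(x)=g(x_\tau)$ and $\tilde g(u)=g(u)$. Explicitly,
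$$a=m(\tau)\tilde a,\qquad z=\tilde z-\tau(x'-x)m(\tau)\tilde a,\qquad m(\tau)=\Big(1+\tau\frac{x'-x}{x-u}\Big)^{-1}.$$
This gives
$$F_u(\tau)=\int\big[(w_x-c)(w_u-c')\big](\tilde a,\tilde z)\;|m(\tau)|^2\,\Psi(a,z)\,d\tilde a\,d\tilde z.$$
Only the smooth factor $|m|^2\Psi$ now depends on $\tau$. Since $\ell\ge6t/\sigma$, this factor vanishes unless $(\tilde a,\tilde z)\in U_2$. For $1\le i\le3$, the $i$th derivatives of $m$, $a$ and $z$ in $\tau$ are there at most a constant times $(t/\ell)^i$, $|a_0|(t/\ell)^i$ and $\ell|a_0|(t/\ell)^i$, respectively. The chain rule and (7) give
$$|F_u'''(\tau)|\lesssim p_U\Big(\frac t{\sigma\ell}\Big)^3\int_{U_2}|w_x-c|\,|w_u-c'|.$$
Both factors in the integrand take values in $\{0,1\}$. Cauchy–Schwarz and (8) therefore yield
$$\Big|\int T_3D'\,\Psi\Big|\lesssim\sigma^{-3}\Big(\frac t\ell\Big)^2\Big(\int_{U_6}D^2p\Big)^{1/2}\Big(\int_{U_6}D'^2p\Big)^{1/2}.$$
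Summing over the cells, by Cauchy–Schwarz and bounded overlap, proves (6). ∎

For a positive semidefinite operator $A$ of finite rank, let $\mathcal F(A)=\operatorname{tr}\big(A(I+A)^{-1}\big)$. This function is increasing and concave in $A$.

**Lemma 8.** *Any $m\ge2$ blocks at positive pairwise $d$-distances contain disjoint pairs $(x_i,x_i')$ whose unit vectors $e_i=(w_{x_i}-w_{x_i'})/d(x_i,x_i')$ satisfy*
$$\mathcal F\Big(\sum_ie_i\otimes e_i\Big)\gtrsim\sigma^3m.$$

*Proof.* Repeatedly remove a pair of blocks that is closest in Euclidean distance, obtaining $\lfloor m/2\rfloor$ pairs. If pair $i$ has length $t_i$, then all points in pairs $j\ge i$ are at least $t_i$ apart. Let $T_i$ be the vector of Lemma 7 for pair $i$, divided by $d(x_i,x_i')$. Then $\langle T_i,e_i\rangle\ge1$ and $\|T_i\|\le C_1$ for an absolute constant $C_1$.

For $L\ge1$, at most $O(L^2)$ later pairs have a point within Euclidean distance $Lt_i$ of $x_i$. Take $L=\sigma^{-3/2}\ge6/\sigma$. Use the trivial bound for those pairs, and sum (6) over dyadic annuli for the rest. For an absolute constant $C_2\ge1$, we obtain
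$$\sum_{j>i}\langle T_i,e_j\rangle^2\le O(L^2)+O(\sigma^{-6}L^{-2})\le C_2\sigma^{-3}.$$

Fix an absolute constant $\eta>0$ with $e\sqrt{2\eta}<(C_1^2+1)^{-1}$. Select each pair independently with probability $\eta\sigma^3/(2C_2)$. Then discard each selected $i$ for which the sum over selected $j>i$ exceeds $\eta$. By Markov's inequality, a selected pair survives with probability at least $1/2$. Some outcome thus retains $k\gtrsim\sigma^3m$ pairs. Renumber them in order, so that $\sum_{j>i}\langle T_i,e_j\rangle^2\le\eta$ for each $i$.

Put $A_i=I+\eta^{-1}\sum_{j>i}e_j\otimes e_j$. By Cauchy–Schwarz,
$$\frac{\det A_{i-1}}{\det A_i}=1+\frac{\langle e_i,A_i^{-1}e_i\rangle}\eta\ge\frac{\langle T_i,e_i\rangle^2}{\eta\langle T_i,A_iT_i\rangle}\ge\frac1{\eta(C_1^2+1)}.$$
The Gram matrix $\Gamma$ of $e_1,\dots,e_k$ therefore satisfies $\det(\eta I+\Gamma)\ge(C_1^2+1)^{-k}$.

Suppose more than half its eigenvalues were at most $\eta$. Since $\operatorname{tr}\Gamma=k$ and $\eta+\lambda\le e^\lambda$, we would have $\det(\eta I+\Gamma)\le(2\eta)^{k/2}e^k$. This contradicts the choice of $\eta$. So at least $k/2$ eigenvalues exceed $\eta$, and $\mathcal F(\sum_ie_i\otimes e_i)=\mathcal F(\Gamma)\gtrsim k$. ∎

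### 5.3 Optimality of the Spine

**Theorem 2.** *For every finite set of blocks in the plane and every $\sigma$-blurred workload,*
$$\mathrm{OPT}\le V_1\lesssim\sigma^{-6}\,\mathrm{OPT}.$$
*In particular, the spine of Theorem 1 is within a factor $O(\sigma^{-6})$ of every $\rho$-zCDP mechanism.*

*Proof.* Take $\nu$ from Lemma 3, and write $m(x,r)=\nu(B(x,r))$ for $x$ in its support. Call $r\in(0,\Delta/4]$ *good* for $x$ if $m(x,4r)\le64\,m(x,r)$. We have
$$\Phi_\nu(x)=4\int_0^{\Delta/4}m(x,4r)^{-1/2}\,dr,$$
and the radii that are not good contribute at most $\Phi_\nu(x)/2$. Hence
$$\Phi_\nu(x)\le8\int_{r\text{ good}}m(x,r)^{-1/2}\,dr.$$

Let $\lambda$ range over the integer powers of two. Let $Y_\lambda$ be the set of $x$ having a good radius with $\lambda\le r\sqrt{m(x,r)}<2\lambda$, and fix one such radius $r_x$. The set $Y_\lambda$ is empty if $\lambda>\Delta/4$. Every other such radius $r$ satisfies $r\le2r_x$ and $m(x,r)^{-1/2}\le r/\lambda$. Therefore
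$$M\le16\sum_\lambda\frac1\lambda\sum_{x\in Y_\lambda}\nu_xr_x^2.$$

For fixed $\lambda$, repeatedly choose a remaining $c\in Y_\lambda$ with largest $r_c$, and remove all points of $B(c,4r_c)$. Let $N_\lambda$ be the number of centers chosen. Distinct centers satisfy $d(c,c')>4\max(r_c,r_{c'})$. Also,
$$\sum_{x\in Y_\lambda}\nu_xr_x^2\le\sum_cr_c^2\,m(c,4r_c)\le256\lambda^2N_\lambda.$$
The terms with $N_\lambda=1$ form a geometric series, so
$$M\lesssim\Delta+\sum_{\lambda:\,N_\lambda\ge2}\lambda N_\lambda.\tag{9}$$

Fix $\lambda$ with $N_\lambda\ge2$. For each center $c$, draw a block $u_c$ from $\nu$ conditioned on $B(c,r_c)$. These balls are disjoint and have masses at least $\lambda^2/r_c^2$. Thus
$$\lambda^{-2}C_\nu\succeq\mathbb E\sum_cr_c^{-2}\,\bar w_{u_c}\otimes\bar w_{u_c}.$$
Since $d(u_c,u_{c'})>2\max(r_c,r_{c'})$, the unit vector $e$ of the pair $(u_c,u_{c'})$ satisfies
$$e\otimes e\preceq r_c^{-2}\,\bar w_{u_c}\otimes\bar w_{u_c}+r_{c'}^{-2}\,\bar w_{u_{c'}}\otimes\bar w_{u_{c'}}.$$
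Apply Lemma 8 to each outcome of the draw. Monotonicity and concavity of $\mathcal F$ give $\mathcal F(\lambda^{-2}C_\nu)\gtrsim\sigma^3N_\lambda$.

If $C_\nu$ has eigenvalues $\beta_i^2$ with $\beta_i\ge0$, then
$$\sum_\lambda\lambda\,\mathcal F(\lambda^{-2}C_\nu)=\sum_i\sum_\lambda\frac{\lambda\beta_i^2}{\lambda^2+\beta_i^2}\lesssim\sum_i\beta_i=\operatorname{tr}C_\nu^{1/2}.$$
So (9) gives $M\lesssim\Delta+\sigma^{-3}\operatorname{tr}C_\nu^{1/2}$.

Now let a $\rho$-zCDP mechanism have average error $R$. Lemma 2 bounds the trace by $O(\sqrt{R/s})$. Applied to a point mass at $x$, it also gives $d(x,o)\lesssim\sqrt{R/s}$ for all $x$ and $o$, which bounds $\Delta$. Hence $sM^2\lesssim\sigma^{-6}R$, and Theorem 1 completes the proof. ∎

*Remark 3.* A Laplace spine is within a factor $O(\sigma^{-6}\log n)$ of every $\epsilon$-DP mechanism on these workloads. To see this, take the Gaussian spine of Algorithm 1 and replace $\gamma_v$ by $\sqrt{\gamma_v/J}$. This is a valid allocation by Cauchy–Schwarz, and its Laplace error is $\lesssim JM^2/\epsilon^2$. Then apply the lower bound above with $\rho=\epsilon^2/2$.

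## 6. Impact of the Choice of Spine: Examples and Limits

Both examples use Gaussian noise.

**Example 2 (minimizing OSED can be far from optimal).** Let $X=\{1,\dots,n\}$, and give each prefix $\{1,\dots,i\}$ weight $1/n$. Then $d(i,j)^2=|i-j|/n$. The uniform measure in (2) gives $M\lesssim\log n$, which recovers the familiar bound $V_1\lesssim s\log^2n$.

A spine on which every OSED equals one contains all prefixes, so its geounits are prefixes and single blocks. Suppose it supports an estimator with average error $R$. Take the lengths from Lemma 4, let $\nu$ be uniform, and put $k=\lfloor\sqrt n\rfloor$. Sum the domination inequality for the pairs $(i,i+k)$ with $n/2\le i\le n-k$. Each single block appears at most twice. Each prefix that appears has mass at least $1/2$ and appears at most $k$ times. For large $n$, (3) gives
$$n^{3/4}\lesssim\sqrt n\sum_v\ell_v\sqrt{\nu(v)}\lesssim\sqrt{nR/s}.$$
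Thus $R\gtrsim s\sqrt n$ for every allocation on such a spine.

**Example 3 (the dependence on $\sigma$ is necessary).** Place $n=k^2$ blocks on a square grid, and give each row and column weight one. Distinct blocks are at distance more than one, and any $\mu$ gives some block mass at most $1/n$. Hence $M\ge k$ and $V_1\gtrsim sk^2$. Measuring the rows and columns directly has error $O(sk)$. Every spine therefore loses a factor $\gtrsim\sqrt n$.

Now represent the rows and columns by rectangles one grid spacing wide. Blur them as in Example 1, with $\sigma=c/(k\log k)$ for a small constant $c$. Each region keeps its original blocks except with probability $O(k^{-2})$, so $V_1\gtrsim sk^2$ still holds for large $k$. Spend half the PLB on rows and columns and half on individual blocks. The exceptional sets have total weight $O(1/k)$ and variance $O(sk^2)$, so $\mathrm{OPT}\lesssim sk$. The ratio in Theorem 2 can thus be $\gtrsim1/(\sigma\log(1/\sigma))$. We do not know the optimal exponent.

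Our results concern one count per block and one public total. They do not treat integer rounding, further invariants, or legally prescribed levels of the spine. Optimality refers to the worst-case database, or to the law $\Pi$, and does not exclude better accuracy on very sparse data. Theorem 2 concerns mechanisms chosen before the exact boundaries are known; Example 3 shows that its conclusion fails for fixed lists. The absolute constants are large and have not been optimized, so any practical gain over the 2020 production spines remains to be measured.
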